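# Approximate Sparse Convolution as Fast as Exact Sparse Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution $A\star B$ of two non-negative vectors of length $n$ can be computed in $O(k\log k)$ expected time when it has $k$ nonzero entries. Li, Song and Zhang considered instances with $k$ entries of size $\Omega(1)$ and all other entries of size $o(n^{-2})$. They recover the large entries within $o(1)$ in $O(k\log n\log k\log(k/\delta))$ time, not counting passes over the input, where $\delta$ is the failure probability.

We show that much larger noise can be handled in the time of the noiseless problem plus the time to read the input. Our algorithms are Monte Carlo, run on a word RAM, and assume non-negative entries of $O(\log n)$ bits. For constant $\delta$, time $O(n+k\log k)$ suffices when the small entries are $O(1/\log^3 n)$. If the inputs are lists of $s$ nonzeros, time $O(s+k\log k+\log n)$ suffices when the small entries are at most $n^{-1/2-\eta}$, for any fixed $\eta>0$.

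Both results follow from a theorem that needs no gap between large and small entries. With $K=k+\lceil s/\log s\rceil$, we approximate every entry of $A\star B$ within $O((n/K)^\eta K^{-1/2}\log^2K)$ times the $\ell_2$ norm of the entries outside the largest $K$, in time $O(s+k\log k+\log n)$.

## 1 Introduction

Non-negative convolution is a basic subroutine in pattern matching, Subset Sum and 3SUM. The Fast Fourier Transform (FFT) computes it in $O(n\log n)$ time. If the output has only $k$ nonzero entries, $O(k\log k)$ expected time is enough [BFN21, JX24, Vau26]. However, an arbitrarily small perturbation of the input can make every output entry nonzero. Li, Song and Zhang [LSZ23] therefore proposed the following setting.

**Assumption 1.1 (Approximate sparsity).** The vectors $A,B$ are non-negative and have length $n$. At most $k$ entries of $A\star B$ are at least $c_1=\Omega(1)$, and all other entries are at most $c_2$. The algorithm knows $k$ and $c_1$.

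For $c_2=o(n^{-2})$, their main theorem finds the large entries, each within $o(1)$, in time $O(k\log n\log k\log(k/\delta))$. That bound leaves out the $O(\log(k/\delta))$ passes that hash the input. Reading the input cannot be avoided (Remark 6.5), so we count it. We write $s\le n$ for a bound on the number of nonzeros in each input.

Our contributions, for entries of $O(\log n)$ bits and any fixed $\eta>0$, are the following.

- **Running time.** For $c_2\le n^{-1/2-\eta}$, we solve the problem in time $O(k\log k\log(1/\delta)+\log n)$ after one $O(s)$-time selection step (Corollary 3.5(c)).
- **Noise.** In time $O((n+k\log k)\log(1/\delta))$ we handle $c_2=O(\log^{-3}n)$ (Corollary 3.5(a)). For constant $\delta$ and $k=O(n/\log n)$, this is linear time.
- **No gap.** Both bounds come from an $\ell_\infty/\ell_2$ guarantee that holds without Assumption 1.1. Its approximation factor is $O((n/K)^\eta\log^2K)$, where $K=k+\lceil s/\log s\rceil$ (Theorem 3.3).
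- **Reduction to dense convolution.** With approximation factor $O(n^\eta)$, the term $k\log k$ can be replaced by the cost of a dense convolution of length $k$ plus $O(k(\log\log k)^3)$ (Theorem 3.4).

The algorithm repeatedly hashes the current residual, decodes the buckets and subtracts what it finds. Noise causes two difficulties for this standard plan.

First, the input can be much larger than $k$, and we can afford only a constant number of passes over it. We show that the tail of a non-negative convolution bounds the tails of its factors. This lets us subsample both inputs to $O(K)$ entries.

Second, each round amplifies the noise, and the amplifications multiply. We let round $j$ take $\Theta(j^2)$ measurements in each of $\Theta(K/2^j)$ buckets. Then the total number of measurements is $O(K)$, and the exponents of $n/K$ in the amplifications form a convergent series.

**Roadmap.** Section 2 reviews earlier work. Section 3 fixes the model and states the results. Section 4 analyzes one round of hashing, and Section 5 iterates it. Section 6 extends the algorithm to general inputs and proves the main results. Section 7 concludes.

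## 2 Related Work

**Exact sparse convolution.** Cole and Hariharan [CH02] gave the first near-linear output-sensitive algorithm for non-negative vectors, and Nakos [Nak20] handled signed vectors. Bringmann, Fischer and Nakos [BFN21] reached $O(k\log k+\operatorname{polylog}n)$ in the non-negative case by a reduction to dense convolution. Jin and Xu [JX24] obtained a Las Vegas algorithm with time $O(k\log k)$, and Vaughn [Vau26] gave a simpler one. In all these bounds $k$ counts every nonzero output entry, however small.

**Approximate convolution.** Apart from [LSZ23], there are algorithms that estimate the entries of $1_A\star1_B$, for sets $A$ and $B$, with additive error [FJX25, FKN26]. Their running times contain subpolynomial or polylogarithmic overheads. Guarantees in terms of the tail of the output have been studied for matrix products [Pag13, BFN26].

**Sparse Fourier transforms.** The noise-tolerant algorithm of Hassanieh, Indyk, Katabi and Price [HIKP12] takes $O(k\log n\log(n/k))$ time, given free access to the spectrum. Sparse Fourier transforms can be applied to convolution at a further logarithmic cost [BFN21, Section 3.1]. We therefore regard an $\ell_2$ tail guarantee with a constant approximation factor in time $(s+k)\operatorname{polylog}n$ as folklore. Our approximation factor is larger, but our running time has no logarithmic overhead over the noiseless one. We know of no earlier tail guarantee for convolution with this running time.

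**Techniques we borrow.** The carry-free digit representation in base about $K/\log K$ and its inner-product hash are due to Vaughn [Vau26], whose algorithm also ends with a stage of many small hash tables. Locating a dominant term from randomly modulated phases is standard in sparse Fourier transforms [GGI+02, HIKP12]. Iterative subtraction with shrinking tables follows [GLPS10], and the use of medians follows [CCF02]. The doubly exponential decay of collisions and the length reduction through derivatives appear in [BFN21] for exact instances. What we add is the input sparsification (Lemmas 6.1 and 6.2), the control of noise across rounds (Section 5), and a noise-tolerant length reduction (Lemma 6.3).

## 3 Preliminary

**Notations.** Let $[n]=\{0,\dots,n-1\}$, $\log x=\log_2\max\{x,2\}$ and $e(x)=\exp(2\pi\mathbf i x)$. For finitely supported vectors on $\mathbb Z^d$, let $(A\star B)_x=\sum_{i+j=x}A_iB_j$. Cyclic convolution of length $p$ is written $\star_p$. For a map $f$ on indices, $f(X)$ is the vector with $f(X)_u=\sum_{f(z)=u}X_z$. The vector $X_H$ agrees with $X$ on $H$ and is zero elsewhere. We set $\operatorname{supp}_{\ge c}(X)=\{z:X_z\ge c\}$.

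**Model.** We use a word RAM with $\Theta(\log n)$-bit words, unit-cost arithmetic and random words. Vectors are lists of index-value pairs, and an array is the case $s=n$. Input entries are non-negative fixed-point numbers of $O(\log n)$ bits. Running times are expected times. We assume $1\le k<2n$ and $0<\delta\le1/2$. Hidden constants may depend on $\eta$.

Let $\mathcal T(m)$ bound the time to convolve two length-$m$ vectors of $O(\log n)$-bit integers exactly, after a one-time set-up of cost $O(\log n)$. We assume that $\mathcal T(m)/m$ is nondecreasing, that $\mathcal T(2m)=O(\mathcal T(m))$, and that $m\le\mathcal T(m)=O(m\log m)$. The FFT gives such a bound.

**Definition 3.1 (Tail).** For real $h\ge0$, let $\operatorname{tail}_h(X)=\min_{|H|\le h}\|X-X_H\|_2$.

Note that $\operatorname{tail}_h(X+E)\le\operatorname{tail}_h(X)+\|E\|_2$. Also, $0\le X\le X'$ implies $\operatorname{tail}_h(X)\le\operatorname{tail}_h(X')$.

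**Definition 3.2 (Recovery).** Under Assumption 1.1, a vector $D$ *recovers* $A\star B$ if $\operatorname{supp}(D)=\operatorname{supp}_{\ge c_1}(A\star B)$ and $D_x=(A\star B)_x+o(1)$ uniformly on this set, as $n\to\infty$.

We now state the main results. They are proved in Section 6.

**Theorem 3.3 (Approximate sparse convolution).** Fix $\eta>0$. Let $A,B$ be non-negative vectors of length $n$, each with at most $s$ nonzero entries of $O(\log n)$ bits. Given $k$, let $K=k+\lceil s/\log s\rceil$. In time
$$O\big((s+k\log k)\log(1/\delta)+\log n\big)$$
one can compute a vector $D$ with $O(K)$ nonzeros such that, with probability at least $1-\delta$,
$$\|D-A\star B\|_\infty\le O\Big(\Big(\frac nK\Big)^{\eta}\log^2K\Big)\cdot\frac{\operatorname{tail}_K(A\star B)}{\sqrt K}.$$

In particular, the output is exact when $A\star B$ is $k$-sparse.

**Theorem 3.4 (Reduction to dense convolution).** In the setting of Theorem 3.3, error $O(n^\eta)\operatorname{tail}_K(A\star B)/\sqrt K$ can be achieved with probability at least $1-\delta$ in time
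$$O\big((s+\mathcal T(k)+k(\log\log k)^3)\log(1/\delta)+\log n\big).$$

**Corollary 3.5 (Approximately sparse instances).** Fix $\eta>0$. Suppose that Assumption 1.1 holds and the entries have $O(\log n)$ bits. With probability at least $1-\delta$, one can recover $A\star B$ in each of the following cases.

| | Noise $c_2$ | Time |
|---|---|---|
| (a) | $O(\log^{-3}n)$ | $O((n+k\log k)\log(1/\delta))$ |
| (b) | $O\big(((s+k)/n)^{1/2+\eta}\log^{-3}n\big)$ | $O((s+k\log k)\log(1/\delta)+\log n)$ |
| (c) | $O(n^{-1/2-\eta})$ | $O(s+k\log k\log(1/\delta)+\log n)$ |

In (c), the term $s$ pays only for selecting the $k$ largest entries of each input. If the large entries of $A\star B$ are known to be integers, they are recovered exactly in all three cases.

We will use three simple tools.

**Lemma 3.6 (Splitting).** Let $X\ge0$, and let $f$ be at most $t$-to-one on $\operatorname{supp}(X)$. Then $\operatorname{tail}_{tK}(X)\le\operatorname{tail}_K(f(X))$.

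*Proof.* Remove the preimages of the $K$ largest entries of $f(X)$. For every other $u$, non-negativity gives $\sum_{f(z)=u}X_z^2\le f(X)_u^2$. ∎

**Lemma 3.7 (Hoeffding bound [Hoe63]).** Let $S$ be a sum of independent variables that lie in intervals of lengths $w_i$. Then $\Pr[|S-\mathbb ES|>t]\le2\exp(-2t^2/\sum_iw_i^2)$.

**Lemma 3.8 (Medians).** Suppose an algorithm outputs a vector with $O(K)$ nonzeros that is within $\epsilon$ of a fixed target in $\ell_\infty$, with probability at least $0.8$. Then the coordinatewise median of a suitable odd number $L=O(\log(1/\delta))$ of independent runs has the same properties with probability at least $1-\delta$. It can be computed from the runs in time $O(LK)$.

*Proof.* By Lemma 3.7, more than half of the runs succeed with probability at least $1-\delta$. Group the output terms by index with a hash table. Only the $O(K)$ indices that occur more than $L/2$ times can have a nonzero median, and each of these medians takes $O(L)$ time. ∎

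## 4 Approximate recovery from one hash function

In this section and the next we treat a restricted class of inputs.

**Definition 4.1 (Reduced instance).** A *reduced instance* with parameter $K=O(n)$ is a pair of non-negative integer vectors $A,B$ of length $N$, where $K\le N\le K^5$. Each vector has $O(K)$ nonzero entries of size $n^{O(1)}$, and $K$ exceeds a sufficiently large constant.

We first remove carries, as in [Vau26]. Let $b=\lfloor K/(2\log K)\rfloor$, so that $b^6\ge N$. Let $\phi(i)\in[b]^6$ be the vector of base-$b$ digits of $i$. For $z=(z_0,\dots,z_5)\in\mathbb Z^6$, define its *value* and its *label* by
$$\operatorname{val}(z)=\sum_{t=0}^5z_tb^t,\qquad \ell(z)=\sum_{t=1}^5z_t(2b)^{t-1}.$$
Both maps are additive. Let $Q=2^m$ be the least power of two that is at least $32N/b$. Then
$$Q=O((N/K)\log K)\quad\text{and}\quad Q\le K^5.\tag{1}$$
Put
$$\mathcal Z=\{z\in[2b]^6:\ell(z)<Q\},\qquad F=\phi(A),\qquad G=\phi(B),\qquad X=F\star G.$$
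Since $\ell(\phi(i))\le16i/b$, the vector $X$ is supported on $\mathcal Z$. Also $\operatorname{val}(X)=A\star B$.

The map $\operatorname{val}$ is at most $64$-to-one on $[2b]^6$. Indeed, $\operatorname{val}(z)$ and $z_0,\dots,z_{t-1}$ determine $z_t$ modulo $b$, which leaves two choices for $z_t$. Lemma 3.6 now gives
$$\operatorname{tail}_{64K}(X)\le\operatorname{tail}_K(A\star B).\tag{2}$$

**Lemma 4.2 (Hash function).** Let $p\ge2b$ be prime. Choose $\alpha_1,\dots,\alpha_5\in[p]$ independently and uniformly, and set
$$g(z)=\Big(z_0+\sum_{t=1}^5\alpha_tz_t\Big)\bmod p.$$
Then:

1. $g$ is additive modulo $p$.
2. Distinct $z,z'\in\mathcal Z$ satisfy $\Pr[g(z)=g(z')]\le1/p$.
3. A point $z\in\mathcal Z$ is determined by $(g(z),\ell(z))$ and can be computed from this pair in $O(1)$ time.

*Proof.* The first claim is immediate. Every nonzero coordinate of $z-z'$ is nonzero modulo $p$. So $z$ and $z'$ never collide if they differ only in coordinate $0$, and otherwise they collide with probability $1/p$. Finally, $z_1,\dots,z_5$ are the base-$2b$ digits of $\ell(z)$, and then $g(z)$ determines $z_0$. ∎

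By the third property, we need to learn only $\log Q=\log(N/K)+O(\log\log K)$ bits per bucket. This is why our loss depends on $n/K$ instead of $n$.

Let $Y$ be a real vector on $\mathcal Z$, our current estimate of $X$, and let $R=X-Y$ be the residual. For any vector $Z$ on $\mathcal Z$, write $Z^\theta_z=Z_z\,e(\theta\ell(z))$. Additivity of $g$ and $\ell$ gives
$$g(R^\theta)=g(F^\theta)\star_pg(G^\theta)-g(Y^\theta).\tag{3}$$
Algorithm 1 uses this identity to estimate $R$. Its numerical accuracy is $\xi=K^{-4}$.

> **Algorithm 1: Pass$(Y,p,r)$**
>
> 1. Draw $g$ as in Lemma 4.2. Independently, draw $\theta$ uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$.
> 2. Let $\beta=\lceil m/r\rceil$. For $t=0,\dots,r$, let $m_t=\min\{t\beta,m\}$ and $\theta_t=\theta+2^{-m_t}$. Thus $\theta_0\equiv\theta\pmod 1$.
> 3. For $t=0,\dots,r$, use (3) to compute $W_t$ with $\|W_t-g(R^{\theta_t})\|_\infty\le\xi$.
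> 4. Set $V=0$. For each bucket $u\in[p]$:
>    - Set $\ell_0=0$. For $t=1,\dots,r$, compute $\varphi_t=(\arg W_t[u]-\arg W_0[u])/2\pi$ to within $2^{-\beta-3}$, modulo $1$, taking $\arg 0=0$. Choose $\ell_t\in[2^{m_t}]$ with $\ell_t\equiv\ell_{t-1}\pmod{2^{m_{t-1}}}$ so that $\ell_t/2^{m_t}$ is closest to $\varphi_t$ modulo $1$.
>    - If some $z\in\mathcal Z$ has $g(z)=u$ and $\ell(z)=\ell_r$, set $V_z=\operatorname{Re}(W_0[u]\,e(-\theta\ell_r))$, computed to within $\xi$.
> 5. Return $V$.

**Lemma 4.3 (Time of one pass).** Suppose $p=O(K)$ and $r\ge10$, and let $Y$ be given as a sum of $O(K)$ terms of size $n^{O(1)}$. After a one-time set-up of cost $O(K+\log n)$, Algorithm 1 takes time $O(r(K+\mathcal T(p)))$.

*Proof.* Compute $\pi$ and $e(1/Q)$ to $O(\log n)$ bits from power series, in $O(\log n)$ operations. By repeated multiplication, tabulate $e(jK^t/Q)$ for $j\in[K]$ and $t\in[5]$. By (1), every $Q$-th root of unity is a product of five table entries.

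For each $t$, the three hashed vectors in (3) then take $O(K)$ time. After rounding to fixed point, the cyclic convolution reduces to $O(1)$ integer convolutions of length $p$. All magnitudes are $n^{O(1)}$, and rounding errors grow by a factor of $n^{O(1)}$. So $O(\log n)$ bits give accuracy $\xi$.

In Step 4 we have $2^\beta\le2Q^{1/r}\le2\sqrt K$. To compute an argument to the required accuracy, reduce to the first octant, divide the two coordinates, and look up the quotient in an arctangent table of size $O(\sqrt K)$. This table can be built in $O(K)$ time. Each $\ell_t$ is found by one rounding. Thus Step 4 takes $O(rp)$ time. ∎

The next lemma gives two guarantees. Part (a) says that subtracting $V$ leaves few large entries. Part (b) says that $V$ estimates any fixed entry well. The algorithm does not need to know $\sigma$.

**Lemma 4.4 (Accuracy of one pass).** Suppose $\operatorname{tail}_h(R)\le\sigma$ and $\sigma\ge\xi\sqrt p$. For $0<\gamma<1$, let $\Gamma=64\,Q^{1/r}\sqrt{r/\gamma}$. The output $V$ of Algorithm 1 satisfies the following.

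(a) With probability at least $1-2\gamma$, we have $\operatorname{tail}_{h'}(R-V)\le\Gamma\sigma$, where $h'=2h^2/(\gamma p)$.

(b) For each fixed $z\in\mathcal Z$, with probability at least $1-\gamma-h/p$, we have $|R_z-V_z|\le\Gamma\sigma/\sqrt p$.

*Proof.* Fix any set $H\subseteq\mathcal Z$. Define the noise of bucket $u$ by
$$\nu_u=\xi+\max_{0\le t\le r}\Big|W_t[u]-\sum_{z\in H,\ g(z)=u}R_z\,e(\theta_t\ell(z))\Big|.$$
For fixed $g$,
$$
\begin{aligned}
\mathbb E_\theta[\nu_u^2]&\le8\xi^2+2\sum_{t=0}^r\mathbb E_\theta\Big|\sum_{z\notin H,\ g(z)=u}R_z\,e(\theta_t\ell(z))\Big|^2\\
&=8\xi^2+2(r+1)\sum_{z\notin H,\ g(z)=u}R_z^2.
\end{aligned}\tag{4}
$$
The first step uses the accuracy of $W_t$. The second uses orthogonality: each $\theta_t$ is a uniform multiple of $1/Q$ modulo $1$, and the labels in one bucket are distinct elements of $[Q]$ by Lemma 4.2.

We claim that every bucket $u$ with at most one element of $H$ satisfies
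$$\sum_{g(z)=u}|(R_H-V)_z|\le9\cdot2^\beta\nu_u\le18\,Q^{1/r}\nu_u.\tag{5}$$
Recall that $V$ has at most one nonzero entry in each bucket.

**Case 1.** The bucket contains no element of $H$. Then its entry of $V$ has size at most $|W_0[u]|+\xi\le\nu_u$.

**Case 2.** The bucket contains $z\in H$ with $|R_z|<4\cdot2^\beta\nu_u$. Then its entry of $V$ has size at most $|R_z|+\nu_u$, wherever that entry is placed. The left side of (5) is at most $2|R_z|+\nu_u\le9\cdot2^\beta\nu_u$.

**Case 3.** The bucket contains $z\in H$ with $|R_z|\ge4\cdot2^\beta\nu_u$. The arguments of $W_t[u]$ and $R_ze(\theta_t\ell(z))$ differ by at most $\arcsin(2^{-\beta-2})\le2\pi\cdot2^{-\beta-4}$. Hence the computed $\varphi_t$ is within $2^{-\beta-2}$ of $\ell(z)/2^{m_t}$ modulo $1$. The candidates for $\ell_t/2^{m_t}$ are at least $2^{-\beta}$ apart. By induction on $t$, we get $\ell_t=\ell(z)\bmod2^{m_t}$. Since $m_r=m$, the algorithm finds $z$, and $|V_z-R_z|\le\nu_u$.

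This proves (5). Now choose $H$ with $|H|\le h$ and $\|R-R_H\|_2\le\sigma$.

For (a), call a bucket *crowded* if it contains at least two elements of $H$. Let $H'$ consist of the points of $H\cup\operatorname{supp}(V)$ in crowded buckets. By Lemma 4.2, the expected number of elements of $H$ in crowded buckets is at most $h^2/p$. So $\mathbb E|H'|\le2h^2/p$. By (4),
$$\mathbb E\sum_u\nu_u^2\le8p\xi^2+2(r+1)\sigma^2\le12r\sigma^2.$$
By Markov's inequality, with probability at least $1-2\gamma$ we have both $|H'|\le h'$ and $\sum_u\nu_u^2\le12r\sigma^2/\gamma$. Write $R-V=(R-R_H)+(R_H-V)$. Outside $H'$, the second summand vanishes on crowded buckets and obeys (5) on the others. Therefore
$$\operatorname{tail}_{h'}(R-V)\le\sigma+18\,Q^{1/r}\sqrt{12r/\gamma}\;\sigma\le\Gamma\sigma.$$

For (b), apply (4) and (5) to the set $H\cup\{z\}$. With probability at least $1-h/p$, no other element of this set lies in the bucket of $z$. Averaging (4) over $g$ gives
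$$\mathbb E[\nu_{g(z)}^2]\le8\xi^2+2(r+1)\sigma^2/p\le12r\sigma^2/p.$$
Markov's inequality and (5) give the claim. ∎

## 5 Iterative error correction

One pass can be badly wrong on entries that collide. We now remove these errors while keeping the noise under control.

**Theorem 5.1 (Reduced instances).** Fix $0<\eta\le1/4$ and let $16\le\lambda\le\sqrt K$. On a reduced instance, Algorithm 2 runs in time $O(T(K,\lambda))$, apart from a one-time cost of $O(\log n)$, where
$$T(K,\lambda)=\mathcal T(K)+K(\log\log K)^3+\frac{K\log K}{\log\lambda}.$$
It returns a vector $D$ with $O(K)$ nonzeros. With probability at least $0.9$,
$$\|D-A\star B\|_\infty\le O\big(\lambda\,(N/K)^\eta\log K\big)\cdot\frac{\operatorname{tail}_K(A\star B)}{\sqrt K}.$$

The theorem follows from Lemmas 5.3 and 5.4 below.

> **Algorithm 2: Reduced$(A,B,K,\lambda)$**
>
> 1. Let $r=\lceil3/\eta\rceil$ and $J=\lceil\log\log(256\lambda\log K)\rceil$. Set $Y=0$.
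> 2. For $j=1,\dots,J$, choose a prime $p_j\in[2^{18-j}K,\,2^{19-j}K]$ and set $Y\leftarrow Y+\mathrm{Pass}(Y,p_j,rj^2)$.
> 3. Choose a prime $p_*\in[K/\log K,\,2K/\log K]$. Let $L$ be the least odd integer with $L\ge28\log K/\log\lambda$.
> 4. Let $V^*$ be the coordinatewise median of $L$ independent runs of $\mathrm{Pass}(Y,p_*,r)$.
> 5. Return $\operatorname{val}(Y+V^*)$, with each entry rounded to the nearest integer.

For large $K$ we have $2^J\le2\log(256\lambda\log K)\le2\log K$. So all primes lie between $2b$ and $O(K)$. Also $r\ge12$. Thus Lemmas 4.2 and 4.3 apply to these parameters. Put
$$\sigma_0=\operatorname{tail}_K(A\star B)+\xi K,$$
so that $\sigma_0\ge\xi\sqrt p$ for every prime $p$ that is used.

**Lemma 5.2 (Few large errors remain).** With probability at least $31/32$, after Step 2,
$$\operatorname{tail}_{p_*/(2\lambda)}(X-Y)\le O\big((\lambda\log K)^{1/4}\,Q^{2/r}\big)\,\sigma_0.$$

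*Proof.* Let $R^{(j)}$ be the residual after round $j$. Define
$$h_j=128K\cdot4^{-j}\,2^{-2^j},\qquad\gamma_j=2^{-j-6},\qquad\sigma_j=64\,Q^{1/(rj^2)}\sqrt{rj^2/\gamma_j}\;\sigma_{j-1}.$$
We show by induction that $\operatorname{tail}_{h_j}(R^{(j)})\le\sigma_j$. For $j=0$ this follows from (2), since $h_0=64K$.

Suppose the bound holds for $j-1$. Round $j$ uses fresh randomness, and
$$\frac{2h_{j-1}^2}{\gamma_jp_j}\le\frac{2\cdot2^{14}K^2\cdot4^{2-2j}\,2^{-2^j}}{2^{12}\,4^{-j}K}=h_j.$$
By Lemma 4.4(a), the bound holds for $j$ except with probability $2\gamma_j$. These probabilities sum to at most $1/32$.

The choice of $J$ gives $h_J\le K/(2\lambda\log K)\le p_*/(2\lambda)$. Finally,
$$\sigma_J\le2^{O(J^2)}Q^{2/r}\sigma_0=O\big((\lambda\log K)^{1/4}Q^{2/r}\big)\sigma_0.$$
Here the first step uses $\sum_jj^{-2}<2$, and the second uses $2^{O((\log\log x)^2)}=O(x^{1/4})$ with $x=\lambda\log K$. ∎

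**Lemma 5.3 (Correctness).** Algorithm 2 meets the error bound of Theorem 5.1 with probability at least $0.9$.

*Proof.* Condition on an outcome of Step 2 that satisfies Lemma 5.2, and fix $z\in\mathcal Z$. Apply Lemma 4.4(b) with $h=p_*/(2\lambda)$ and $\gamma=1/(2\lambda)$. Except with probability $1/\lambda$, a run in Step 4 estimates $(X-Y)_z$ within
$$O\Big(\sqrt\lambda\,(\lambda\log K)^{1/4}\,Q^{3/r}\Big)\frac{\sigma_0}{\sqrt{p_*}}\le O\big(\lambda(N/K)^\eta\log K\big)\frac{\sigma_0}{\sqrt K}.\tag{6}$$
The inequality uses (1), $3/r\le\eta\le1/4$ and $p_*\ge K/\log K$.

The probability that more than half of the runs fail at $z$ is at most
$$2^L\lambda^{-L/2}\le\lambda^{-L/4}\le K^{-7}.$$
Since $|\mathcal Z|\le K^6$, the bound (6) holds for $\|X-Y-V^*\|_\infty$ with probability at least $1-1/K$. Applying $\operatorname{val}$ multiplies the error by at most $64$.

It remains to remove the term $\xi K$ from $\sigma_0$. The vector $A\star B$ is integral, so its tail is either zero or at least $1$. If the tail is at least $1$, then $\sigma_0$ is at most twice the tail, and rounding at most doubles the error. If the tail is zero, then $\sigma_0=K^{-3}$. The error before rounding is then $O(K^{-2}\log K)<1/2$, so the output is exact. ∎

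**Lemma 5.4 (Running time).** Algorithm 2 takes time $O(T(K,\lambda))$ after the set-up, and its output has $O(K)$ nonzeros.

*Proof.* We store $Y$ as a list of at most $\sum_jp_j=O(K)$ terms. Every pass satisfies $\|V\|_1\le\|R\|_1+2p\xi$. So all magnitudes remain $2^Jn^{O(1)}=n^{O(1)}$.

Our assumptions on $\mathcal T$ give $\mathcal T(p)=O(p/K)\,\mathcal T(K)$ for $p=O(K)$. By Lemma 4.3, Step 2 costs
$$\sum_{j=1}^JO\big(j^2(K+2^{-j}\mathcal T(K))\big)=O\big(K(\log\log K)^3+\mathcal T(K)\big).$$
The passes in Step 4 cost
$$O\big(L(K+\mathcal T(K)/\log K)\big)=O\big(K\log K/\log\lambda+\mathcal T(K)\big).$$
They produce at most $Lp_*=O(K)$ terms in total. So the medians and Step 5 take $O(K)$ time, as in Lemma 3.8. A sieve finds the primes in $O(K\log\log K)$ time. ∎

## 6 Approximate sparse non-negative convolution for general inputs

We now transform a general input into reduced instances. We first decrease the number of nonzeros and then the length.

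**Lemma 6.1 (Output tails bound input tails).** For non-negative $A$ and $B$,
$$\operatorname{tail}_K(A)\,\|B\|_2\le\operatorname{tail}_K(A\star B).$$

*Proof.* Let $H$ be the set of positions of the $K$ largest entries of $A\star B$. Then
$$\sum_{x\notin H}(A\star B)_x^2\ \ge\ \sum_jB_j^2\sum_{i\notin H-j}A_i^2\ \ge\ \|B\|_2^2\operatorname{tail}_K(A)^2.$$
The first step drops the non-negative cross terms. The second uses $|H-j|\le K$. ∎

**Lemma 6.2 (Sparsifying the input).** Let $A,B$ be non-negative integer vectors with at most $s=O(K\log K)$ nonzeros each, and let $\sigma=\operatorname{tail}_K(A\star B)$. In time $O(s)$ one can compute non-negative integer vectors $A',B'$ with $O(K)$ nonzeros each, whose entries are at most $\lceil s/K\rceil$ times those of $A,B$. With probability at least $0.9$,
$$\operatorname{tail}_K(A'\star B')=O(\sigma\log K),\qquad\|A'\star B'-A\star B\|_\infty=O\Big(\frac{\sigma\log^2K}{\sqrt K}\Big).$$

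*Proof.* Let $q=\lceil s/K\rceil=O(\log K)$. Find the $2K$ largest entries of $A$ by linear-time selection, and let $\bar A$ be $A$ with these entries set to zero. Then $\|\bar A\|_2\le\operatorname{tail}_K(A)$. The entries of ranks $K+1,\dots,2K$ are all at least $\|\bar A\|_\infty$, so $\|\bar A\|_\infty\le\operatorname{tail}_K(A)/\sqrt K$. Lemma 6.1 gives
$$\|\bar A\|_2\|B\|_2\le\sigma,\qquad\|\bar A\|_\infty\|B\|_2\le\sigma/\sqrt K.\tag{7}$$

Form $A'$ by keeping the $2K$ largest entries and multiplying each other nonzero entry $A_i$ by an independent variable $\zeta_i$. Here $\zeta_i=q$ with probability $1/q$, and $\zeta_i=0$ otherwise. In expectation, at most $K$ of these other entries survive. If more than $100K$ survive, which has probability at most $0.01$, we give up and return zero vectors.

Let $E=(A'-A)\star B$, so that $E_x=\sum_i(\zeta_i-1)\bar A_iB_{x-i}$. Independence and (7) give
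$$\mathbb E\|E\|_2^2=(q-1)\|\bar A\|_2^2\|B\|_2^2\le q\sigma^2.$$
Thus $\operatorname{tail}_K(A'\star B)\le\sigma+\|E\|_2\le11\sqrt q\,\sigma$ with probability at least $0.99$.

For fixed $x$, the summands of $E_x$ are independent and have mean zero. By (7), the squared lengths of their ranges sum to at most $q^2\sigma^2/K$. At most $s^2$ positions $x$ have a nonzero summand. By Lemma 3.7 and a union bound, with probability at least $0.99$,
$$\|E\|_\infty=O\big(q\sigma\sqrt{(\log K)/K}\big).$$

Now apply the same procedure to $B$, with $A'$ as the other factor and $11\sqrt q\,\sigma$ as the bound on the tail. The final tail is $O(q\sigma)$, and the total error is $O(q^{3/2}\sigma\sqrt{(\log K)/K})$. The total failure probability is at most $0.06$. ∎

For very long vectors we hash the indices into a range of size $O(K^4)$. The exact algorithm of [BFN21] retrieves an original index by dividing a derivative by a value. With noise, that division would amplify the error by a factor of $n$. We instead take one derivative for each of $O(1)$ digits of the index.

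**Lemma 6.3 (Arbitrary length).** Fix $0<\eta\le1/4$. Let $K\le3n$ be sufficiently large, and let $16\le\lambda\le\sqrt K$. Let $A,B$ be non-negative integer vectors of length $n$ with $O(K)$ nonzero entries of size $n^{O(1)}$. Then there is an algorithm with the guarantees of Theorem 5.1, with $n$ in place of $N$.

*Proof.* If $n\le K^2$, apply Theorem 5.1 with $N=\max\{n,K\}$. So assume $n>K^2$. Let $\eta'=\eta/5$ and $\sigma=\operatorname{tail}_K(A\star B)$.

*Digits.* Let $a=\lceil1/\eta'\rceil$, and let $\Lambda\le2n^{\eta'}$ be the least power of two with $\Lambda^a\ge n$. Write $i_0,\dots,i_{a-1}$ for the base-$\Lambda$ digits of $i$, and put $\psi(i)=\sum_ti_t(2\Lambda)^t$.

For $y\in[(2\Lambda)^a]$ with base-$2\Lambda$ digits $y_t$, put $v(y)=\sum_ty_t\Lambda^t$. As in Section 4, the map $v$ is at most $2^a$-to-one. If $y=\psi(i)+\psi(j)$, then $y_t=i_t+j_t$ and $v(y)=i+j$. Let $\mathcal Y$ be the set of these sums with $A_iB_j>0$. Then $|\mathcal Y|=O(K^2)$.

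*Hashing.* Let $M=\Theta(K^4)$ be an integer, with a sufficiently large hidden constant. Let $U=n^{O(1)}$ be a power of two with $U\ge M(2\Lambda)^a$. Choose $\omega$ uniformly from $\{0,1/U,\dots,(U-1)/U\}$, and define
$$f(y)=\lfloor M(\omega y\bmod1)\rfloor,\qquad\mathcal N(y)=f(y)+\{-1,0,M-1,M\}.$$
Then $f(y)+f(y')\in\mathcal N(y+y')$ for all $y,y'$.

Let $y,y'\in\mathcal Y$ be distinct. If $\mathcal N(y)$ meets $\mathcal N(y')$, then $\omega(y-y')$ is within $2/M$ of an integer. This number is uniform on a subgroup of $\mathbb R/\mathbb Z$ of order at least $M$, so the event has probability at most $5/M$. Hence, with probability at least $0.99$, the sets $\mathcal N(y)$ for $y\in\mathcal Y$ are pairwise disjoint. Assume that they are.

*The reduced instances.* Let $\rho=f\circ\psi$ and $P=\rho(A)\star\rho(B)$. By disjointness, all pairs $(i,j)$ that contribute to one position $x$ of $P$ have the same sum $\psi(i)+\psi(j)$. Call this sum $y(x)$.

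The map $x\mapsto v(y(x))$ is at most $2^{a+2}$-to-one on $\operatorname{supp}(P)$, and it sends $P$ to $A\star B$. By Lemma 3.6, $\operatorname{tail}_{K'}(P)\le\sigma$ for $K'=2^{a+2}K$.

Define $(\partial_tA)_i=i_tA_i$, and likewise $\partial_tB$. Set
$$P^{(t)}=\rho(\partial_tA)\star\rho(B)+\rho(A)\star\rho(\partial_tB).$$
Then $P^{(t)}_x=y(x)_t\,P_x$ on $\operatorname{supp}(P)$. Each of the two summands lies between $0$ and $\Lambda P$, so its $K'$-tail is at most $\Lambda\sigma$.

Apply Theorem 5.1 to these $2a+1$ convolutions, with parameter $K'$, length $M$ and exponent $\eta'$. By Lemma 3.8, a constant number of repetitions makes all calls succeed with probability at least $0.99$. We obtain estimates with
$$\|\widetilde P-P\|_\infty\le\epsilon,\qquad\|\widetilde P^{(t)}-P^{(t)}\|_\infty\le2\Lambda\epsilon,\qquad\epsilon=O\big(\lambda K^{3\eta'}\log K\big)\frac{\sigma}{\sqrt K}.$$

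*Decoding.* Start with $D=0$. For each $x$ with $\widetilde P_x>0$, let $\widetilde y_t$ be the integer nearest to $\widetilde P^{(t)}_x/\widetilde P_x$, and let $\widetilde y=\sum_t\widetilde y_t(2\Lambda)^t$. If every $\widetilde y_t$ lies in $[2\Lambda]$ and $x\in\mathcal N(\widetilde y)$, add $\widetilde P_x$ to $D_{v(\widetilde y)}$.

If $P_x>10\Lambda\epsilon$, then
$$|\widetilde P^{(t)}_x-y(x)_t\widetilde P_x|\le4\Lambda\epsilon<\widetilde P_x/2.$$
So $x$ is decoded correctly and contributes error at most $\epsilon$. For every other $x$, both $P_x$ and $|\widetilde P_x|$ are at most $11\Lambda\epsilon$.

Fix an output index $w$. Both $(A\star B)_w$ and $D_w$ receive contributions only from positions in $\bigcup_{v(y)=w}\mathcal N(y)$. For $D_w$, this is enforced by the test $x\in\mathcal N(\widetilde y)$. The union has at most $2^{a+2}$ elements, so $|D_w-(A\star B)_w|=O(\Lambda\epsilon)$.

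Since $n>K^2$, we have $\Lambda K^{3\eta'}\le2(n/K)^{5\eta'}=2(n/K)^\eta$. This gives the required error bound. The work outside the $O(1)$ calls is $O(K)$, after $O(\log n)$ steps to fix the parameters. ∎

We can now prove the general form of our result.

**Theorem 6.4 (General version of Theorems 3.3 and 3.4).** In the setting of Theorem 3.3, suppose that $K$ is sufficiently large and $16\le\lambda\le\sqrt K$. In time $O((s+T(K,\lambda))\log(1/\delta)+\log n)$ one can compute a vector $D$ with $O(K)$ nonzeros such that, with probability at least $1-\delta$,
$$\|D-A\star B\|_\infty\le O\big(\lambda(n/K)^\eta\log^2K\big)\cdot\frac{\operatorname{tail}_K(A\star B)}{\sqrt K}.$$

*Proof.* The definition of $K$ gives $K\le3n$ and $s=O(K\log K)$. We may assume $\eta\le1/4$. The statement is invariant under scaling, so we may also assume that the entries are integers.

Apply Lemma 6.2, and then apply Lemma 6.3 to $A'$ and $B'$. Both succeed with probability at least $0.8$. With $\sigma=\operatorname{tail}_K(A\star B)$, the total error is
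$$O\Big(\frac{\sigma\log^2K}{\sqrt K}\Big)+O\big(\lambda(n/K)^\eta\log K\big)\cdot\frac{O(\sigma\log K)}{\sqrt K}.$$
Lemma 3.8 reduces the failure probability to $\delta$. All repetitions share the $O(\log n)$ set-up. ∎

*Proof of Theorems 3.3 and 3.4.* If $K$ is bounded by a constant, then so is $s$, and we multiply directly. Otherwise we apply Theorem 6.4.

For Theorem 3.3, take $\lambda=16$. Then $T(K,\lambda)=O(K\log K)=O(s+k\log k)$.

For Theorem 3.4, assume $\eta\le1$, use the exponent $\eta/2$, and take $\lambda=K^{\eta/2}$. The approximation factor is $O(n^{\eta/2}\log^2K)=O(n^\eta)$. Moreover,
$$T(K,\lambda)=O\big(\mathcal T(K)+K(\log\log K)^3\big)=O\big(s+\mathcal T(k)+k(\log\log k)^3\big),$$
because $K\le2\max\{k,\lceil s/\log s\rceil\}$ and $\mathcal T(\lceil s/\log s\rceil)=O(s)$. ∎

*Proof of Corollary 3.5.* Assumption 1.1 gives $\operatorname{tail}_k(A\star B)\le c_2\sqrt{2n}$. In every case $c_2=o(1)$. It therefore suffices to approximate $A\star B$ within $o(1)$ in $\ell_\infty$ and then discard the estimates below $c_1/2$. If the large entries are integers, rounding makes them exact.

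For (b), use Theorem 3.3 with exponent $\eta'=\min\{\eta,1/4\}$. Since $K\ge(s+k)/\log n$, the error is
$$O\big(c_2(n/K)^{1/2+\eta'}\log^2n\big)=O\Big(c_2\Big(\frac n{s+k}\Big)^{1/2+\eta}\log^{11/4}n\Big)=O(\log^{-1/4}n).$$
Part (a) is the case $s=n$.

For (c), let $A^\circ$ and $B^\circ$ keep the $k$ largest entries of $A$ and $B$. Then
$$
\begin{aligned}
\|A\star B-A^\circ\star B^\circ\|_\infty&\le\|A-A^\circ\|_2\|B\|_2+\|A\|_2\|B-B^\circ\|_2\\
&\le2\operatorname{tail}_k(A\star B)=O(n^{-\eta}).
\end{aligned}
$$
The first step uses Cauchy–Schwarz, and the second uses Lemma 6.1. Since $0\le A^\circ\star B^\circ\le A\star B$, truncation does not increase the tail. Apply Theorem 3.3 to $A^\circ,B^\circ$ with $s=\min\{k,n\}$ and exponent $\eta/2$. The additional error is $O(n^{\eta/2})\cdot O(n^{-\eta})=o(1)$. ∎

**Remark 6.5 (Both main terms are needed).** Let $B$ be a unit vector. Let $A$ have $s$ nonzero entries, all equal to about $n^{-3}$ except for a single $1$ at a uniformly random one of the $s$ positions. Finding the large output entry with probability $2/3$ takes $\Omega(s)$ probes, although $k=1$.

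Next, any two non-negative integer vectors of length $\lceil k/2\rceil$, padded with zeros, satisfy Assumption 1.1 with $c_1=1$ and $c_2=0$. So recovery is at least as hard as bounded-error dense convolution of that length. Theorem 3.4 gives a reduction in the other direction, up to its additive terms and its approximation factor.

**Remark 6.6 (Very small noise).** For $c_2\le\tau:=n^{-1-\eta}$, which includes the range of [LSZ23], a shorter argument gives a Las Vegas algorithm. Let $\Lambda=n^{\eta/2}$. Split $A$ into $O(1)$ parts $A^{(t)}$ whose nonzero entries lie in $[\Lambda^t,\Lambda^{t+1})$. Let $B^{(t)}$ keep the entries of $B$ that exceed $\tau/\Lambda^t$.

Every nonzero entry of $A^{(t)}\star B^{(t)}$ exceeds $\tau$, so this vector is $k$-sparse. It can be computed exactly in $O(k\log k)$ expected time [JX24, Vau26]. Every omitted product is at most $\tau\Lambda$. Hence $\sum_tA^{(t)}\star B^{(t)}$ is within $n\tau\Lambda=n^{-\eta/2}$ of $A\star B$, and the total time is $O(s+k\log k)$.

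## 7 Conclusion

For non-negative vectors with $O(\log n)$-bit entries, the $k$ large entries of an approximately sparse convolution can be recovered with constant probability in time $O(n+k\log k)$, even if all other entries are as large as $1/\log^3n$. For inputs with $s$ nonzeros, time $O(s+k\log k+\log n)$ suffices for noise up to $n^{-1/2-\eta}$.

Two questions remain open. One is whether the factor $(n/K)^\eta\log^2K$ in Theorem 3.3 can be made constant in the same running time. The other is whether these noise levels can be handled equally fast by a Las Vegas algorithm.
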